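# The Critical Stopping Time of Physics-Informed Kernel Gradient Flow for Second-Order Elliptic Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Chen and Lin proved that physics-informed kernel gradient flow, stopped at time $T\asymp N_u^\alpha$ with $0<\alpha<1/3$, is consistent exactly when the solution lies in the closure of the kernel's Hilbert space. We ask which stopping times are consistent, given $N_u$ boundary samples and $N_f$ interior samples. We first extend their theorem to all $\alpha<1$, square-integrable sources and noise of finite variance. We then consider analytic problems in dimension $d$ and kernels of Gevrey type $s$. The tanh neural tangent kernel has this type at every depth, with $s=3/2$. For every source of positive Sobolev smoothness, consistency persists until $\log T$ is of order
$$\min\{(N_f\log N_f)^{1/(sd+1)},\ N_u^{1/(s(d-1))}\}.$$
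Beyond a constant multiple of this value, the error diverges in probability. We prove the divergence for every such kernel when boundary samples are plentiful, and for all polynomially related sample sizes when the kernel and the operator are translation invariant.

## 1 Introduction

Consider the Dirichlet problem
$$\mathcal Lu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\tag{1}$$
where $\Omega\subset\mathbb R^d$ is bounded and $\mathcal L$ is a second-order elliptic operator. A physics-informed neural network (PINN) [2] approximates the solution $u^*$ by descending the empirical loss
$$\hat L(u)=\frac1{N_u}\sum_{i=1}^{N_u}u(X_i)^2+\frac1{N_f}\sum_{j=1}^{N_f}(\mathcal Lu(Y_j)-f(Y_j)-\varepsilon_j)^2.\tag{2}$$
Here $X_i\in\partial\Omega$ and $Y_j\in\Omega$ are independent uniform samples, and $\varepsilon_j$ is noise. Accuracy is measured by the *population loss*
$$L(u)=\|u\|_{\partial\Omega}^2+\|\mathcal Lu-f\|_\Omega^2,$$
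where the norms are the $L^2$ norms of the two uniform probability measures.

At infinite width, training becomes a gradient flow in the reproducing kernel Hilbert space (RKHS) $\mathcal H$ of the neural tangent kernel (NTK) [3]. Cheng, Chen and Lin [1, Theorem 3.7] studied this flow for a general kernel, with bounded $f$, sub-Gaussian noise and $N_u\le N_f$. They showed that, at time $T\asymp N_u^\alpha$ with $0<\alpha<1/3$, the loss tends to zero if and only if $u^*$ lies in a closure $\bar{\mathcal H}$ of $\mathcal H$. Their condition on $u^*$ is exact, while their condition on $T$ is only sufficient.

*Question: How long can training continue before consistency is lost?*

Recent work on physics-informed kernels concerns ridge regularization, whose parameter $\lambda$ plays the role of $1/T$. Bona-Pellissier et al. [4] prove universal consistency for bounded data. Brogat-Motte et al. [5] prove fast rates when $u^*\in\mathcal H$ and $\lambda\gtrsim(\log N)/N$, with $N$ the number of value observations. On the negative side, minimizing sequences of an unregularized PINN loss can overfit [6], and kernel interpolation can be inconsistent in ordinary regression [7]. These results do not locate the time at which the flow fails.

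The closest antecedents of our method concern polynomials. Approximation from equispaced points is unstable near the boundary [8, 9], and so is least squares from too few uniform random points [10, 11]. The boundary also affects sampling inequalities for smooth kernels [12].

### 1.1 Our contributions

Our main theorem (**Theorem 3.5**) determines the order of the logarithm of the largest consistent stopping time. Its components and consequences are as follows.

(1) We prove sampling inequalities that stay useful up to the critical time (**Lemma 4.3**).

(2) We identify two causes of divergence. The first is a boundary layer that satisfies the Dirichlet condition exactly (**Lemma 4.4**). The second is specific to differential equations: there are more solutions of $\mathcal Lh=0$ than the boundary samples can control (**Lemma 4.5**).

(3) We apply the theorem to tanh NTKs of every depth (**Theorem 5.2**). The critical time has the form $\exp(N^\gamma)$, up to a logarithm in the exponent.

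(4) For arbitrary kernels, we extend the theorem of [1] by standard operator methods (**Theorem 3.2**).

| | Kernel | Consistent times | Divergent times |
|---|---|---|---|
| [1] | general | $T\asymp N^\alpha$, $\alpha<1/3$ | not studied |
| Theorem 3.2 | general | $T=o(N/\log N)$ | not studied |
| Theorem 5.2 | tanh NTK | $\log T\le c(N\log N)^{2/(3d+2)}$ | $\log T\ge C(N\log N)^{2/(3d+2)}$ |

Table 1: Stopping times $T\to\infty$ for $N_u=N_f=N$ and $u^*\in\bar{\mathcal H}$. The last row assumes analytic boundary and coefficients, noisy data, and $f\in H^\beta$ for some $\beta>0$.

## 2 Background

### 2.1 Elliptic equations of second order

Let $\mathcal Lu=\sum\partial_i(a_{ij}\partial_ju)$, with $(a_{ij})$ symmetric and uniformly elliptic. The boundary and the coefficients are smooth, and $f\in L^2(\Omega)$. For $\beta\ge0$, elliptic regularity gives $u^*\in H^{2+\beta}(\Omega)$ whenever $f\in H^\beta(\Omega)$.

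Put $\|u\|_P^2=\|u\|_{\partial\Omega}^2+\|\mathcal Lu\|_\Omega^2$, so that $L(u)=\|u-u^*\|_P^2$. For $u\in H^2(\Omega)$,
$$c\|u\|_\Omega\le\|u\|_P\le C\|u\|_{H^2}.\tag{3}$$
The second inequality is the trace theorem. For the first (compare [1, Lemma 3.9]), solve $\mathcal L\phi=u$ in $H^2\cap H_0^1$ and apply Green's identity to $\int u\,\mathcal L\phi$.

### 2.2 Physics-informed kernel gradient flow

Let $K$ be a positive semidefinite kernel on $\bar\Omega$, with continuous derivatives up to order two in each variable. Its RKHS $\mathcal H$ embeds in $C^2(\bar\Omega)$. We write $u^*\in\bar{\mathcal H}$ when $\inf_{\mathcal H}L=0$. The noises are independent, centered, independent of the sample points, and of variance at most $\sigma^2$.

Define the sampling operators
$$S_uv=N_u^{-1/2}(v(X_i))_i,\qquad S_fv=N_f^{-1/2}(\mathcal Lv(Y_j))_j,\qquad S=(S_u,S_f).$$
Then $\hat L(v)=|Sv-z|^2$ with $z=(0,N_f^{-1/2}(f(Y_j)+\varepsilon_j)_j)$. The gradient flow of $\hat L$ in $\mathcal H$, started at zero, is
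$$\hat u_T=R_Tz,\qquad R_T=g_T(S^*S)S^*,\qquad g_T(x)=(1-e^{-2Tx})/x.$$
We allow $T=\infty$, in which case $R_T$ is the pseudo-inverse of $S$. The operator $I-R_TS=e^{-2TS^*S}$ is self-adjoint. Since $(1+x)e^{-4x}\le1$ for $x\ge0$, the residual $r=v-R_TSv$ satisfies
$$\|r\|_{\mathcal H}\le\|v\|_{\mathcal H},\qquad |Sr|^2+T^{-1}\|r\|_{\mathcal H}^2\le T^{-1}\|v\|_{\mathcal H}^2.\tag{4}$$

Throughout, $N_u$ and $T$ are deterministic functions of $N_f$, and $N_u,N_f\to\infty$. "With high probability" means with probability tending to one. Constants may change from line to line. They never depend on the sample sizes or on $T$.

## 3 Main Results

**Definition 3.1.** The flow is *consistent* at the stopping time $T$ if $L(\hat u_T)\to0$ in probability.

By (3), consistency implies convergence to $u^*$ in $L^2(\Omega)$.

### 3.1 Arbitrary kernels

**Theorem 3.2.** *Let $N=\min(N_u,N_f)$ and $T\to\infty$. Suppose either that $T=o(N/\log N)$, or that $K$ is $C^\infty$ and $\log T=O(\log N)$. Then the flow is consistent if and only if $u^*\in\bar{\mathcal H}$.*

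*Proof.* See Appendix E. $\square$

### 3.2 The critical stopping time

Write $e_\xi(x)=e^{i\xi\cdot x}$. Complex functions are measured in the complexification of $\mathcal H$.

**Assumption 3.3.** The boundary $\partial\Omega$ is real analytic, and the $a_{ij}$ are real analytic near $\bar\Omega$.

**Assumption 3.4.** The kernel is of *Gevrey type* $s>1$. This means that $K$ is $C^\infty$ and that, for some $B$,

- **(G1)** $\|\partial^\alpha u\|_\infty\le B^{|\alpha|+1}(|\alpha|!)^s\|u\|_{\mathcal H}$ for all $u\in\mathcal H$ and all $\alpha$;
- **(G2)** $\|e_\xi\|_{\mathcal H}\le B\exp(B|\xi|^{1/s})$ for all $\xi\in\mathbb R^d$.

Define
$$\tau_f=(N_f\log N_f)^{\frac1{sd+1}},\qquad \tau_u=N_u^{\frac1{s(d-1)}},\qquad \tau_*=\min(\tau_f,\tau_u),$$
with $\tau_u=\infty$ when $d=1$.

**Theorem 3.5. (Critical stopping time)** *Under Assumptions 3.3 and 3.4, every solution $u^*$ lies in $\bar{\mathcal H}$, and the following hold.*

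*(1) If $T\to\infty$ and $\log T=O(\tau_*/\log\tau_*)$, the flow is consistent for every $f\in L^2(\Omega)$.*

*(2) For each $\beta>0$ there is $c>0$ such that, if $T\to\infty$ and $\log T\le c\tau_*$, the flow is consistent for every $f\in H^\beta(\Omega)$.*

*Suppose in addition that one of the following conditions holds:*

- *(a) $\tau_f=o(\tau_u)$, which is the case if $N_u\ge N_f^{(d-1)/d}$;*
- *(b) $K(x,y)$ depends only on $x-y$, the $a_{ij}$ are constant, and $\log N_f=O(\log N_u)$.*

*(3) Let the noises be i.i.d. with positive variance. For each $A>0$ there is $C$ such that, if $C\tau_*\le\log T\le\infty$, then for every $f\in L^2(\Omega)$,*
$$\mathbb P\big(\|\hat u_T-u^*\|_\Omega\ge N_f^A\big)\to1.$$

*(4) Let the noises be zero. For each $\beta>0$ there is $C$ such that, if $C\tau_*\le\log T\le\infty$, then $\|\hat u_T-u^*\|_\Omega\to\infty$ in probability for some fixed $f\in H^\beta(\Omega)\cap C(\bar\Omega)$.*

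*Remark* 3.6. In parts (3) and (4), $L(\hat u_T)$ diverges as well, by inequality (3). Under (a) or (b), the largest $\log T$ that is consistent on all of $H^\beta$ therefore has exact order $\tau_*$, with or without noise. At $\log T=C\tau_*$ the effective dimension is still $o(N_f)$ (Lemma 4.3), so counting degrees of freedom does not detect the failure.

### 3.3 Rate of convergence

**Corollary 3.7.** *In the setting of Theorem 3.5(1), if $f\in H^\beta(\Omega)$, then*
$$L(\hat u_T)=O_{\mathbb P}\big((\log T)^{-2s\beta}+(\log T)^{sd}/N_f\big).$$
*In particular, if $\beta>1/(2s)$ and $N_u\ge N_f^{(d-1)/d}$, the choice $\log T=N_f^{1/(s(2\beta+d))}$ gives $L(\hat u_T)=O_{\mathbb P}(N_f^{-2\beta/(2\beta+d)})$.*

This is the classical minimax rate for estimating $f$ from noisy samples [17]. Since $L(u)\ge\|\mathcal Lu-f\|_\Omega^2$, it cannot be improved uniformly over a Sobolev ball.

## 4 Proof of the Main Theorem

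The proof in [1] compares the empirical flow with the population flow, and that comparison deteriorates as $T$ grows. We estimate the empirical flow in its own norm and then compare norms. Set
$$\|v\|_T^2=|Sv|^2+T^{-1}\|v\|_{\mathcal H}^2,\qquad \mathcal A(T)=\inf_{v\in\mathcal H}\{L(v)+T^{-1}\|v\|_{\mathcal H}^2\},$$
and let $\hat D=\operatorname{tr}[(S_f^*S_f+T^{-1})^{-1}S_f^*S_f]$ be the effective dimension. The first lemma is a standard spectral regularization estimate; compare [14].

**Lemma 4.1.** *Let $\Gamma\ge1$. Let $\mathcal E$ be an event, determined by the sample points, on which $\hat D\le D$ and $\|v\|_P^2\le\Gamma\|v\|_T^2$ for all $v\in\mathcal H$. Then*
$$\mathbb E[1_{\mathcal E}L(\hat u_T)]\le C\Gamma\big(\mathcal A(T)+\sigma^2D/N_f\big).$$

*Proof.* Write $z=z_0+z_1$, where $z_1$ contains the noise. For fixed $v\in\mathcal H$,
$$\hat u_T-v=(R_TSv-v)+R_T(z_0-Sv)+R_Tz_1.$$
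We bound $\|\cdot\|_T^2$ for each term, using $(x+T^{-1})g_T(x)\le3$. The first term contributes at most $\|v\|_{\mathcal H}^2/T$, by (4). The second contributes at most $3|z_0-Sv|^2$, which has mean $3L(v)$. Given the points, the third has mean at most
$$\frac{9\sigma^2}{N_f}\operatorname{tr}[(S^*S+T^{-1})^{-1}S_f^*S_f]\le\frac{9\sigma^2\hat D}{N_f}.$$
On $\mathcal E$ we have $L(\hat u_T)\le2L(v)+2\Gamma\|\hat u_T-v\|_T^2$. Take expectations and minimize over $v$. $\square$

The next four lemmas use Assumptions 3.3 and 3.4. They are proved in Appendices A to D.

**Lemma 4.2.** *If $f\in H^\beta(\Omega)$ with $\beta\ge0$, then $\mathcal A(T)=o((\log T)^{-2s\beta})$ as $T\to\infty$.*

**Lemma 4.3. (Sampling inequalities)** *For integers $k\to\infty$, consider the inequalities*
$$\|\mathcal Lu\|_\Omega^2\le\Gamma\big(|S_fu|^2+e^{-k}\|u\|_{\mathcal H}^2\big)\quad\text{for all }u\in\mathcal H,\tag{5}$$
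$$\|u\|_{\partial\Omega}^2\le\Gamma\big(|S_uu|^2+e^{-k}\|u\|_{\mathcal H}^2\big)\quad\text{for all }u\in\mathcal H.\tag{6}$$
*They hold with high probability in the following cases.*

*(i) If $k=O(\tau_*/\log\tau_*)$, both hold with $\Gamma=O(1)$.*

*(ii) For each $\eta>0$ there is $\gamma>0$ such that, with $\Gamma=k^\eta$, (5) holds if $k\le\gamma\tau_f$, and (6) holds if $k\le\gamma\tau_u$.*

*(iii) If $k=O(\tau_f)$, then (5) holds with $\Gamma=k^{O(1)}$.*

*Moreover, $\hat D\le Ck^{sd}$ for every sample whenever $T\le e^k$.*

Divergence is governed by the response to the interior data,
$$M:\mathbb R^{N_f}\to L^2(\Omega),\qquad Mx=R_T(0,N_f^{-1/2}x).$$
Call the flow *$A$-unstable* if there is a deterministic $q\to\infty$ such that, with high probability, $M$ has $q$ singular values that are at least $N_f^A$.

**Lemma 4.4.** *For each $A>0$ there is $C_A\ge1$ such that the flow is $A$-unstable if $\min(\tau_u,\log T)\ge C_A\tau_f$.*

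**Lemma 4.5.** *Assume condition (b) and $\tau_u=O(\tau_f)$. There is $C$ such that, if $\log T\ge C\tau_u$, the flow is $A$-unstable for every $A$.*

*Proof* **(of Theorem 3.5 and Corollary 3.7).** Lemma 4.2 with $\beta=0$ gives $u^*\in\bar{\mathcal H}$.

*Consistency.* Take $k=\lceil\log T\rceil$. Lemmas 4.1 and 4.2 show that, if (5) and (6) hold with high probability, then
$$L(\hat u_T)=O_{\mathbb P}\big(\Gamma\,[o(k^{-2s\beta})+k^{sd}/N_f]\big).$$
If $k=O(\tau_f)$, then $k^{sd+1}/\log k=O(N_f)$, and so $k^{sd}/N_f=O(k^{-1}\log k)$. Lemma 4.3(i) now gives part (1) and the corollary. Lemma 4.3(ii), with $\eta=\min(s\beta,1/2)$, gives part (2).

*Instability.* Fix $A$. Apply Lemma 4.4 along the indices where $\tau_u\ge C_A\tau_f$. Under (a), these are all large indices. Under (b), apply Lemma 4.5 along the remaining indices, where $\tau_u\le C_A\tau_*$. Thus the flow is $A$-unstable when $\log T\ge C\tau_*$, for a suitable $C$. From now on write $N=N_f$.

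*Part (3).* Condition on sample points for which $M$ has $q$ singular values at least $N^{A+2}$. Let the rows of $U\in\mathbb R^{q\times N}$ be the corresponding right singular vectors. Choose a set $I$ of $q$ columns maximizing $|\det U_I|$. By Cramer's rule, all entries of $U_I^{-1}U$ have modulus at most one. Hence $\|U_I^{-1}\|=\|U_I^{-1}U\|\le N$, and
$$\|Mx\|_\Omega\ge N^{A+1}|x|\quad\text{for all }x\text{ supported in }I.$$
Condition also on the noises outside $I$. The error $\hat u_T-u^*$ is $M\varepsilon$ plus a fixed function. The event $\|\hat u_T-u^*\|_\Omega\le N^A$ therefore confines each $\varepsilon_j$, $j\in I$, to a fixed interval of length $2/N$. Since the noise is not constant, all sufficiently short intervals have probability at most some $p_0<1$. The event has conditional probability at most $p_0^q\to0$.

*Part (4).* Fix an integer $p>\beta+d/2$. Draw $f$, independently of the samples, from the centered Gaussian field whose covariance is the reproducing kernel of $H^p(\mathbb R^d)$. Almost surely $f\in H^\beta(\Omega)\cap C(\bar\Omega)$.

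Let $\mathcal E_N$ be the event that $\|M\|\ge N^{3p+3}$ and that the $Y_j$ are $N^{-3}$-separated. Its probability tends to one. On $\mathcal E_N$, any $x\in\mathbb R^N$ is interpolated at the $Y_j$ by a sum $v$ of disjoint bumps with $\|v\|_{H^p}\le CN^{3p}|x|$. The reproducing property gives, conditionally on the points,
$$|x|^2=\sum_jx_jv(Y_j)\le\|v\|_{H^p}\operatorname{Var}\Big(\sum_jx_jf(Y_j)\Big)^{1/2}.$$
Take $x=M^*h$, where $h$ is a top unit left singular vector. Then $\langle h,\hat u_T\rangle_\Omega$ is Gaussian with standard deviation at least $cN^3$. Consequently
$$\mathbb P(\mathcal E_N,\ \|\hat u_T\|_\Omega\le N)\le CN^{-2}.$$
This bound is summable. By Fubini's theorem, the same probability conditional on $f$ tends to zero for almost every $f$. Any such $f$ proves part (4). $\square$

## 5 Results on PINN

Let $G^1=K^1=1+\langle x,y\rangle$. If $z$ is the centered Gaussian process with covariance $G^l$, put
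$$G^{l+1}(x,y)=1+\mathbb E[\tanh z(x)\tanh z(y)],$$
$$K^{l+1}(x,y)=G^{l+1}(x,y)+K^l(x,y)\,\mathbb E[\tanh'z(x)\tanh'z(y)].$$
Then $K^{l+1}$ is the NTK of a tanh network with $l\ge1$ hidden layers.

We consider $K(x,y)=K^{l+1}(\iota(x),\iota(y))$ for two input maps. The *plain input* is $\iota(x)=x$. The *periodic input* is $\iota(x)=(\cos\omega_0x_i,\sin\omega_0x_i)_{i\le d}$, where $\bar\Omega\subset(-\pi/\omega_0,\pi/\omega_0)^d$. Since $K^{l+1}$ depends only on the norms and the inner product of its arguments, the periodic input makes $K$ a function of $x-y$.

Spectral estimates for tanh NTKs on spheres appear in [16]. On a domain, we need the following statement.

**Proposition 5.1.** *At every depth and for both inputs, $K$ is of Gevrey type $3/2$.*

*Proof.* See Appendix F. $\square$

**Theorem 5.2. (Critical stopping time of tanh PINNs)** *Under Assumption 3.3, Theorem 3.5 applies to these kernels with*
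$$\tau_*=\min\{(N_f\log N_f)^{2/(3d+2)},\ N_u^{2/(3d-3)}\}.$$
*For the periodic input, condition (b) holds whenever the $a_{ij}$ are constant and $\log N_f=O(\log N_u)$.*

*Suppose also that $f$ is bounded, the noise is sub-Gaussian and $T<\infty$. Then parts (1) to (3) hold for the one-hidden-layer tanh network with plain input and the mirror initialization of [1], trained by gradient flow, provided its width grows sufficiently fast.*

*Proof.* The kernel statements follow from Proposition 5.1. By (G2), $\mathcal H$ is dense in $L^2(\Omega)$, so the NTK is positive definite. For the stated network, [1, Lemma 5.6] gives the following. With $N_u,N_f,T$ fixed and the width tending to infinity, the network and its image under $\mathcal L$ converge to $\hat u_T$ and $\mathcal L\hat u_T$, uniformly on $\bar\Omega$ and in probability. Choose the width so that both errors are below $1/N_f$ with probability at least $1-1/N_f$. $\square$

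### 5.1 A positive example

Consider Poisson's equation on the unit disc with $N_u=N_f=N$. At every depth, the NTK flow stopped at $T=\exp(N^\gamma)$ is consistent for all $f\in L^2$ when $0<\gamma<1/4$. If $f\in H^1$, the choice $\gamma=1/6$ gives the minimax rate $N^{-1/2}$.

### 5.2 A negative example

In the same problem with Gaussian noise, every $\gamma>1/4$ gives divergence, even for $u^*=0\in\mathcal H$. With the periodic input and only $N_u\asymp N_f^{1/4}$ boundary samples, the critical exponent for $T=\exp(N_f^\gamma)$ drops to $1/6$.

## 6 Discussions and Conclusion

For kernels of Gevrey type, the closure condition of [1] always holds, and consistency is decided by the stopping time. We have found the critical order of $\log T$ under either condition (a) or condition (b).

Three questions remain open. For sources with no positive Sobolev smoothness, our bounds on $\log T$ differ by a logarithmic factor. The necessity of the boundary threshold $\tau_u$ is proved only in the translation-invariant case, which excludes the plain input. Finally, the passage to finite networks is stated only for one hidden layer and gives no explicit width.

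## A Cutoff Functions and Proof of Lemma 4.2

Normalize the Fourier transform by $v=\int\hat v(\xi)e_\xi\,d\xi$. Recall that $\|v\|_{\mathcal H}\le C$ if and only if $|\mu(v)|\le C\|\mu\|_K$ for all finitely supported measures $\mu$, where $\|\mu\|_K^2=\iint K\,d\mu\,d\bar\mu$. Thus (G2) implies
$$\|v\|_{\mathcal H}\le B\int|\hat v(\xi)|e^{B|\xi|^{1/s}}d\xi.\tag{7}$$
The next lemma uses the classical infinite convolution construction [18, Section 1.3].

**Lemma A.1.** *Fix $s>1$, $B>0$ and a compact set $\Theta\subset\mathbb R^d$. There are $C_1,C$ with the following property. For each integer $k\ge2$, with $\ell=k^{1-s}$, there is a real $\chi\in C_c^\infty$ such that:*

- *$\chi=1$ on $\Theta$, $\chi$ is supported within distance $C_1\ell$ of $\Theta$, and $|\partial^\alpha\chi|\le k^{2s}$ for $|\alpha|\le2$;*
- *if $F$ is holomorphic with $|F|\le1$ on the complex $2C_1\ell$-neighborhood of $\Theta$, then*
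$$|\widehat{\chi F}(\xi)|\le Ce^k\exp(-(B+1)|\xi|^{1/s}).\tag{8}$$

*In particular, (G2) implies $\|\chi F\|_{\mathcal H}\le Ce^k$.*

*Proof.* Put $a=(2e\sqrt d\,(B+1)^s)^{-1}$ and $m_n=a\max(n,k)^s$. Then $\sum_{n\ge1}1/m_n\le\rho:=s\ell/(a(s-1))$. Let $\chi$ be the convolution of the indicator of $\Theta+[-\rho,\rho]^d$ with the uniform distributions on all the cubes $[-1/m_n,1/m_n]^d$, $n\ge1$. Define $C_1$ by $C_1\ell=2\sqrt d\rho$. Placing one derivative on each of the first $n$ factors gives $|\partial^\alpha\chi|\le m_n^n$ for $|\alpha|=n$. This proves the first assertion.

Since $C_1\ge1/a$, Cauchy's estimate gives $|\partial_i^nF|\le(an/\ell)^n\le m_n^n$ on the support of $\chi$. By Leibniz's rule, $|\partial_i^n(\chi F)|\le(2m_n)^n$. Therefore
$$|\widehat{\chi F}(\xi)|\le C(2\sqrt d\,m_n/|\xi|)^n.$$
Take $n=\lfloor(B+1)|\xi|^{1/s}\rfloor$. If $n\ge k$, the right side is at most $Ce^{-n}$. Otherwise use $|\widehat{\chi F}|\le C\le Ce^{k-n}$. This proves (8), and (7) gives the last claim. $\square$

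*Proof* **(of Lemma 4.2).** Extend $u^*$ to $U\in H^{2+\beta}(\mathbb R^d)$. Let $v$ be its Fourier truncation to $|\xi|\le\Xi:=(\log T/(4B))^s$. By (7), $\|v\|_{\mathcal H}^2/T\le C\Xi^dT^{-1/2}$. By (3) and dominated convergence, $L(v)\le C\|v-U\|_{H^2}^2=o(\Xi^{-2\beta})$. $\square$

## B Proof of Lemma 4.3

We use three classical facts.

- **Remez inequality** [19]. If a polynomial of degree at most $k$ is bounded by $1$ on $[-1,1]$ outside a set of measure $\epsilon\le1$, then it is bounded on $[-1,1]$ by $T_k(\frac{2+\epsilon}{2-\epsilon})\le e^{2k\sqrt\epsilon}$. Here $T_k$ is the Chebyshev polynomial.
- **Brudnyi–Ganzburg inequality** [20]. For a convex body $Q\subset\mathbb R^d$, a measurable $E\subset Q$ and a polynomial $q$ of degree at most $m$, we have $\sup_Q|q|\le(4d|Q|/|E|)^m\sup_E|q|$.
- **Vapnik–Chervonenkis inequality** [21]. For each $\epsilon>0$ there are $c,C>0$ with this property. On a class of sets of VC dimension $V\ge1$, the empirical measure of $n\ge CV$ i.i.d. points is uniformly within $\epsilon$ of their law, except with probability $Ce^{-cn}$.

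**Lemma B.1.** *For a univariate polynomial $p$ of degree at most $k$ and all $n\ge0$,*
$$\|p^{(n)}\|_{L^2[-\frac12,\frac12]}\le(Ck)^n\|p\|_{L^2[-1,1]},\qquad \|p^{(n)}\|_{L^2[-1,1]}\le\frac{(Ck^2)^n}{n!}\|p\|_{L^2[-1,1]}.$$

*Proof.* We may assume $1\le n\le k$. Put $q=p^{(n)}$. The $n$-th derivatives of the orthonormal Legendre polynomials are orthogonal for the weight $(1-x^2)^n$, with squared norm $(i+n)!/(i-n)!$ in degree $i\ge n$. Hence $\int(1-x^2)^nq^2\le(2k)^{2n}\int p^2$, which gives the first inequality.

Let $\delta=n^2/(3k^2)$ and $I=\int_{|x|\le1-\delta}q^2$. Then $I\le\delta^{-n}(2k)^{2n}\int p^2$. We have $q^2\le I/\delta$ outside a set of measure $3\delta$, so the Remez inequality gives $q^2\le e^{4n}I/\delta$ on $[-1,1]$. Thus $\int q^2\le(1+2e^{4n})I$, which gives the second inequality. $\square$

*Proof* **(of Lemma 4.3).**

*Step 1: local polynomials.* Let $P=[-1,1]^{d-1}\times[0,1]$ and $P^+=[-2,2]^{d-1}\times[0,1]$. Choose finitely many analytic diffeomorphisms $\Phi$, defined near $P^+$, such that $\Phi(P^+)\subset\bar\Omega$ and the sets $\Phi(P)$ cover $\bar\Omega$. Gevrey bounds are preserved by differentiation and by multiplication and composition with analytic maps. So (G1) shows that $g=(\mathcal Lu)\circ\Phi$ satisfies
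$$|\partial^\alpha g|\le C^{|\alpha|+1}(|\alpha|!)^s\|u\|_{\mathcal H}\quad\text{on }P^+.$$

Partition $P$ into equal cubes $E$ whose side $\ell'$ is comparable to a small constant times $k^{1-s}$. Let $E^+\subset P^+$ be $E$ doubled about its center in the first $d-1$ directions. These boxes have bounded overlap. The Taylor polynomial $p_E$ of degree less than $k$ at the center satisfies
$$\sup_{E^+}|g-p_E|\le C(C\ell'k^{s-1})^k\|u\|_{\mathcal H}\le Ce^{-k}\|u\|_{\mathcal H}.\tag{9}$$
The subspace on which all the $p_E$ vanish has codimension at most $Ck^{sd}$. On it, each functional $u\mapsto\mathcal Lu(y)$ has norm at most $Ce^{-k}$. Splitting the trace over this subspace and its complement gives $\hat D\le Ck^{sd}+CTe^{-2k}$, which proves the last claim of the lemma.

*Step 2: smaller cells.* Fix an integer $1\le m\le k$ and a small $\theta\in(0,1)$. Rescale $E^+$ to $[-1,1]^d$, so that $E$ becomes $[-\frac12,\frac12]^{d-1}\times[-1,1]$. Partition $E$ into congruent boxes $Q$ with sides $h=(h_1,\dots,h_d)$, where
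$$\frac{\theta m}{2k}\le h_i\le\frac{\theta m}{k}\quad(i<d),\qquad \frac{\theta m^2}{2k^2}\le h_d\le\frac{\theta m^2}{k^2}.$$
Put $W=\sum_{|\alpha|\ge m}h^\alpha|\partial^\alpha p_E|/\alpha!$. Applying Lemma B.1 in each variable gives
$$\|W\|_{L^2(E)}\le\theta^m\Big(\sum_n\frac{(Cm)^n}{n!}\Big)^{d-1}\Big(\sum_n\frac{(Cm^2)^n}{n!^2}\Big)\|p_E\|_{L^2(E^+)}\le(C\theta)^m\|p_E\|_{L^2(E^+)}.$$
Let $q_Q$ be the Taylor polynomial of $p_E$ of degree less than $m$, taken at a point minimizing $W$ on $Q$. Then $\sup_Q|p_E-q_Q|\le\min_QW$.

Undo the rescaling and put $\epsilon_Q=\sup_Q|g-q_Q|$. Summing over all cells and charts, and using (9), we get
$$\sum_Q|Q|\epsilon_Q^2\le(C\theta)^{2m}\|\mathcal Lu\|_\Omega^2+Ce^{-2k}\|u\|_{\mathcal H}^2,\tag{10}$$
with $C$ independent of small $\theta$. Each cell has volume $|Q|\ge c_\theta m^{d+1}k^{-(sd+1)}$.

*Step 3: random points.* We use the small-ball method [13] in each cell. If $\deg q<m$, the Brudnyi–Ganzburg inequality shows that
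$$\{x\in Q:|q(x)|\ge(16d)^{-m}\sup_Q|q|\}$$
has measure at least $|Q|/2$. These are nonnegativity sets of polynomials of degree less than $2m$, so their VC dimension is at most $(2m)^d$.

The sampling density in each chart is bounded above and below. Suppose $N_f|Q|\ge C(m^d+\log k)$. Apply Chernoff's bound to the number of points in $\Phi(Q)$, and then the VC inequality conditionally on that number. Except with probability $Ce^{-cN_f|Q|}$, the image of every set above contains at least $cN_f|Q|$ sample points. There are at most $C_\theta k^{sd+1}$ cells, so this holds in all cells with high probability.

At each of the points supplied for $q=q_Q$,
$$\sup_Q|g|\le\epsilon_Q+(16d)^m(|\mathcal Lu(Y_j)|+\epsilon_Q).$$
Square this, average over those points, multiply by $|Q|$ and sum over the cells. This gives
$$\|\mathcal Lu\|_\Omega^2\le C^m\Big(|S_fu|^2+\sum_Q|Q|\epsilon_Q^2\Big),$$
again with $C$ independent of $\theta$. Insert (10), and fix $\theta$ so small that its first term is absorbed on the left. We conclude that, for some $C_0$, (5) holds with $\Gamma=e^{C_0m}$ and with high probability, provided
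$$N_fm^{d+1}\ge C_0k^{sd+1}(m^d+\log k).\tag{11}$$

For $d\ge2$, repeat the argument with $g=u\circ\Phi$ in analytic charts of $\partial\Omega$. The last coordinate is now absent, so $|Q|\ge c(m/k^s)^{d-1}$ and the VC dimension is at most $(2m)^{d-1}$. Thus (6) holds with the same $\Gamma$, provided
$$N_um^{d-1}\ge C_0k^{s(d-1)}(m^{d-1}+\log k).\tag{12}$$
For $d=1$ the boundary is finite, and (6) holds with $\Gamma=2$ by the law of large numbers.

*Step 4: choice of $m$.* In case (i), $k^{sd+1}\log k=O(N_f)$, and $k^{s(d-1)}\log k=O(N_u)$ if $d\ge2$. A large constant $m$ then satisfies (11) and (12).

In the other cases take $m=\lceil b\log k\rceil$, so that eventually $m\le k$ and $\Gamma\le k^{2C_0b}$. If $k\le\gamma\tau_f$, then eventually $k^{sd+1}/\log k\le C\gamma^{sd+1}N_f$, with $C$ independent of $\gamma$. So (11) follows from
$$C\gamma^{sd+1}(1+1/b)\le b.$$
If $k\le\gamma\tau_u$, then (12) follows from $C_0\gamma^{s(d-1)}(1+1/b)\le1$. For (ii), take $b=\eta/(2C_0)$ and then $\gamma$ small. For (iii), $\gamma$ is given and we take $b$ large. $\square$

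## C Proof of Lemma 4.4

Write $N=N_f$. For constants $a_1,a_2$ to be chosen, put
$$J=\lceil a_1\log N\rceil,\qquad k=\lceil a_2\tau_f\rceil,\qquad \ell=k^{1-s},\qquad \delta=J^2k^{-1-s}.$$
We take $N$ large, so that $J\le k\le N$.

*Step 1: a space of boundary layers.* Choose an analytic chart $\Phi(y,t)$ near $[-2,2]^d$ in which $\Omega$ is $\{t>0\}$ and $\partial\Omega$ is $\{t=0\}$. Let $\varphi_\nu$ be the real orthonormal trigonometric functions on $[0,1]^{d-1}$ of frequency at most $k^s$ in each variable. For $d=1$, use the single constant $1$. With the entire function $\psi(\zeta)=\sin\sqrt\zeta/\sqrt\zeta$, define
$$F_b(y,t)=\psi(t/\delta)^{4J}\sum_{i=1}^J\sum_\nu b_{i\nu}(t/\delta)^i\varphi_\nu(y).$$
The number $n$ of real coefficients satisfies $Jk^{s(d-1)}\le n\le CJk^{s(d-1)}$.

Let $\chi$ be the cutoff of Lemma A.1 for $\Theta=\Phi([0,1]^d)$, and put $u_b=\chi\cdot(F_b\circ\Phi^{-1})$. For large $N$ its support lies in the chart. Since $i\ge1$, $u_b$ vanishes on $\partial\Omega$.

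For $1\le i\le J$ and complex $\zeta$,
$$|\psi(\zeta)^{4J}\zeta^i|\le e^{4J|\operatorname{Im}\sqrt\zeta|}\min(1,|\zeta|^{-J}),\qquad |\operatorname{Im}\sqrt\zeta|^2\le\operatorname{dist}(\zeta,[0,\infty)).\tag{13}$$
The second inequality follows by factoring $\zeta-x=(\sqrt\zeta-\sqrt x)(\sqrt\zeta+\sqrt x)$ for $x\ge0$. Since $J\sqrt{\ell/\delta}=k^s\ell=k$, we have $|F_b|\le e^{Ck}|b|$ on any complex $O(\ell)$-neighborhood of $[0,1]^d$. The map $\Phi^{-1}$ extends holomorphically to a fixed neighborhood of $\Theta$, so Lemma A.1 gives $\|u_b\|_{\mathcal H}\le e^{Ck}|b|$.

On $[0,1]$ we have $\psi\ge1/2$. Also, by expansion in Legendre polynomials, the coefficients of a polynomial of degree $J$ are at most $C^J$ times its $L^2[0,1]$ norm. Integrating over $0<t<\delta$ therefore gives, for an absolute constant $C_2\ge1$,
$$\|u_b\|_\Omega\ge c\sqrt\delta\,C_2^{-J}|b|,\qquad\text{and hence}\qquad \|u_b\|_{\mathcal H}\le e^{Ck}\|u_b\|_\Omega.\tag{14}$$

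*Step 2: hiding from the samples.* Let $\kappa=1+e^5C_2$. Apply (13) and Cauchy's estimate on unit discs centered at real $\zeta\ge\kappa$. At points with $t\ge\kappa\delta$, this gives
$$|\mathcal Lu_b|\le k^C\Big(\frac{e^4}{\kappa-1}\Big)^J|b|\le k^{C'}e^{-J}\|u_b\|_\Omega.$$
The exponents $C,C'$ do not depend on $a_1,a_2$. Fix $a_1=A+C'+1$, so that the right side is at most $N^{-A-1}\|u_b\|_\Omega$.

The expected number of $Y_j$ in the strip $0<t<\kappa\delta$ of the chart is at most $CN\delta$, and
$$\frac{CN\delta}{n}\le\frac{CNJ}{k^{sd+1}}\le\frac{2Ca_1}{a_2^{sd+1}}.$$
Fix $a_2$ so that this is at most $1/8$. By Chernoff's bound, with high probability the strip contains at most $n/2$ points. Impose $\mathcal Lu_b(Y_j)=0$ at those points. This leaves a space $V$ of dimension at least $n/2\to\infty$, in which every $u$ with $\|u\|_\Omega=1$ satisfies
$$S_uu=0,\qquad \max_j|\mathcal Lu(Y_j)|\le N^{-A-1},\qquad \|u\|_{\mathcal H}\le e^{C_3\tau_f}.$$

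*Step 3: the flow reconstructs these functions.* Put $k'=\lceil(2C_3+1)\tau_f\rceil$. If $C_A$ is large, then $T\ge e^{k'}$, and Lemma 4.3(ii) and (iii) give (5) and (6) at level $k'$ with $\Gamma=(k')^{O(1)}$. For a unit $u\in V$, the residual $r=u-R_TSu$ satisfies, by (3) and (4),
$$\|r\|_\Omega^2\le C\Gamma e^{-k'}e^{2C_3\tau_f}\to0.$$
Let $x=(\mathcal Lu(Y_j))_j$. Then $Mx=R_TSu$ has norm at least $1/2$, while $|x|\le N^{-A-1/2}$. Thus $u\mapsto x$ is injective on $V$, and $\|Mx\|_\Omega\ge N^A|x|$ on its image. The min-max principle completes the proof. $\square$

## D Proof of Lemma 4.5

The hypothesis $\tau_u=O(\tau_f)$ forces $d\ge2$. The proof does not use the distribution of the $X_i$, so a linear change of variables lets us assume $\mathcal L=\Delta$.

*Step 1: many harmonic functions of moderate norm.* Let $k$ be large and $\ell=k^{1-s}$. Let $\mathcal P$ be the span of the homogeneous harmonic polynomials of degrees $k,\dots,2k$. Its dimension is at least $ck^{d-1}$. For $p\in\mathcal P$, let $\|p\|$ be the supremum of $|p|$ on the unit ball. The Kelvin transform $p^*(x)=|x|^{2-d}p(x/|x|^2)$ is harmonic away from the origin.

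The coefficients of $p$ are at most $C^k\|p\|$, so
$$|p^*(x)|\le C^k|x|^{-k}\|p\|\quad\text{for }|x|\ge1.\tag{15}$$
On the complex $\frac14$-neighborhood of $\{|x|\ge1\}$ we have $\operatorname{Re}(z\cdot z)\ge\frac45|z|^2$. Hence $p^*$ extends holomorphically there, with bound $C^k\|p\|$.

Inversion maps a unit ball $Q$ centered at distance $2$ from the origin onto a ball of radius $1/3$ inside the unit ball. The Brudnyi–Ganzburg inequality therefore gives
$$\|p^*\|_{L^2(Q)}\ge C^{-k}\|p\|.\tag{16}$$

Take $\chi$ and $C_1$ from Lemma A.1 with $\Theta=\bar\Omega$, and put $\rho=8C_1\ell$. Choose a maximal $\kappa\rho$-separated set $\{x_i\}\subset\partial\Omega$, where $\kappa$ is a large constant. Its cardinality is of order $(\kappa\rho)^{1-d}$. Let $\mathbf n_i$ be the outer normal at $x_i$. For large $k$, the point $z_i=x_i+\rho\mathbf n_i$ is at distance $\rho$ from $\Omega$, and the ball $Q_i$ of radius $\rho$ centered at $x_i-\rho\mathbf n_i$ lies in $\Omega$. Consider the harmonic functions
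$$h(x)=\sum_ip_i^*((x-z_i)/\rho),\qquad p_i\in\mathcal P.$$

Suppose that the largest of the norms $\|p_i\|$ is $\|p_{i_0}\|=1$. On $Q_{i_0}$, the other terms sum to at most $(C/(\kappa-3))^k$, by (15) and because their number is polynomial in $k$. For a large fixed $\kappa$, (16) then gives $\|h\|_\Omega\ge e^{-Ck}$.

These functions therefore form a space $V$ of dimension at least $ck^{d-1}\ell^{1-d}=ck^{s(d-1)}$. By (8), every $h\in V$ belongs to $\mathcal H$ and satisfies
$$|\widehat{\chi h}(\xi)|\le e^{Ck}\exp(-(B+1)|\xi|^{1/s})\|h\|_\Omega.\tag{17}$$
Choose $k\asymp\tau_u$ so that $\dim V\ge2N_u$.

*Step 2: removing the boundary samples.* For $h\in V$, define a functional on $\mathcal H$ by
$$\mu(u)=\langle h,u-R_TSu\rangle_\Omega=\langle h,u\rangle_\Omega-\sum_ia_iu(X_i)-\sum_jb_j\Delta u(Y_j).$$
The vectors $a\in\mathbb R^{N_u}$ and $b=M^*h$ depend linearly on $h$. So $a=0$ on a subspace $V_0\subset V$ of dimension at least $N_u$. Fix $h\in V_0$ with $\|h\|_\Omega=1$. The last expression extends $\mu$ to $C^2(\bar\Omega)$, with norm at most $C(1+|b|_1)$. Since $\Delta h=0$, we have $\mu(h)=1$.

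Let $Z^2=\sum_i\|\mu\circ\partial_i\|_{\mathcal H^*}^2$. By (G2), $|\xi|\,|\mu(e_\xi)|\le BZe^{B|\xi|^{1/s}}$. As $d\ge2$, the function $1/|\xi|$ is locally integrable, and (17) gives
$$1=\mu(h)=\int\widehat{\chi h}(\xi)\,\mu(e_\xi)\,d\xi\le e^{C_4k}Z.\tag{18}$$

*Step 3: translation invariance.* Let $r\in\mathcal H$ represent $\mu$. Since $\partial_{y_i}K=-\partial_{x_i}K$,
$$Z^2=\sum_i(\mu\otimes\mu)(\partial_{x_i}\partial_{y_i}K)=-\mu(\Delta r)\le C(1+|b|_1)\|\Delta r\|_{C^2}.\tag{19}$$
We have $r=(I-R_TS)v$, where $v$ represents $\langle h,\cdot\rangle_\Omega$ and $\|v\|_{\mathcal H}\le C$.

Put $k'=\lceil16(C_4+1)k\rceil$, and suppose $T\ge e^{k'}$. Since $k'=O(\tau_f)$, Lemma 4.3(iii) and (4) give $\|\Delta r\|_\Omega\le e^{-k'/4}$ with high probability, uniformly in $h$. Sobolev interpolation and (G1) then give
$$\|\Delta r\|_{C^2}\le C\|\Delta r\|_\Omega^{1/2}\|\Delta r\|_{H^{2d+6}}^{1/2}\le Ce^{-k'/8}.$$
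By (18) and (19), $1+|b|_1\ge ce^{2k}$. So, for large $k$, $|M^*h|\ge e^k/\sqrt{N_f}$ for every unit $h\in V_0$. Finally, $\log N_f=O(\log N_u)=o(k)$, so this bound eventually exceeds every fixed power of $N_f$. $\square$

## E Proof of Theorem 3.2

Necessity holds because $\hat u_T\in\mathcal H$. For sufficiency, note that $u^*\in\bar{\mathcal H}$ implies $\mathcal A(T)\to0$.

We use the following result of [15]. Let $\mathsf C$ and $\mathsf C_n$ be the population and empirical second-moment operators of $n>3$ i.i.d. vectors in the unit ball of a separable Hilbert space. If $t\ge9n^{-1}\log(n/\delta)$, then $\mathsf C\preceq2\mathsf C_n+t$ with probability at least $1-\delta$. It is stated there for $t\le\|\mathsf C\|$, and is trivial for larger $t$.

Let $\psi_y\in\mathcal H$ represent $u\mapsto\mathcal Lu(y)$. Put $\Sigma=\mathbb E[\psi_Y\otimes\psi_Y]$ and
$$\Lambda=1+\sup_y\|(\Sigma+T^{-1})^{-1/2}\psi_y\|_{\mathcal H}^2=1+\sup_{u\ne0}\frac{\|\mathcal Lu\|_\infty^2}{\|\mathcal Lu\|_\Omega^2+T^{-1}\|u\|_{\mathcal H}^2}.$$
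Always $\Lambda\le CT$. If $K$ is smooth, then $\mathcal H$ embeds in every Sobolev space, and interpolation gives $\Lambda\le C_\epsilon T^\epsilon$ for every $\epsilon>0$. Under either hypothesis of the theorem, $\Lambda=o(N/\log N)$.

Apply the quoted result to the vectors $\Lambda^{-1/2}(\Sigma+T^{-1})^{-1/2}\psi_{Y_j}$, with $t=1/(4\Lambda)$ and $\delta=1/N_f$. With high probability,
$$\Sigma\preceq2S_f^*S_f+\tfrac14(\Sigma+T^{-1}),\qquad\text{so}\qquad \Sigma+T^{-1}\preceq3(S_f^*S_f+T^{-1}).$$
In particular $\hat D\le3\Lambda$. The same argument applies to the boundary evaluations. Lemma 4.1, with $\Gamma=6$ and $D=3\Lambda=o(N_f)$, completes the proof. $\square$

## F Proof of Proposition 5.1

### F.1 Derivative bounds

Call a kernel *regular* if it has a smooth Hilbert-valued feature map $\Phi$ with $\|\partial_v^n\Phi\|\le C^{n+1}n!^{3/2}$ near $\bar\Omega$, for all $n$ and all unit directions $v$. By polarization, a regular kernel satisfies (G1). Sums and products of regular kernels are regular, by direct sums, tensor products and Leibniz's rule. The kernel $1+\langle\iota(x),\iota(y)\rangle$ is regular.

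It remains to show that $\mathbb E[\varphi(z(x))\varphi(z(y))]$ is regular when $z$ is centered Gaussian with regular covariance and $\varphi\in\{\tanh,\tanh'\}$. We have $|\varphi^{(j)}|\le C^{j+1}j!$ on $\mathbb R$. Centered Gaussian variables satisfy $\|X\|_{2j}\le\sqrt{2j}\|X\|_2$, so $z$ is smooth as a map into every $L^p$ with $p<\infty$. Faà di Bruno's formula and Hölder's inequality give
$$\frac{\|\partial_v^n\varphi(z)\|_2}{n!}\le\sum_{j=1}^nC^{j+1}(2j)^{j/2}\sum_{\substack{n_1+\dots+n_j=n\\ n_i\ge1}}\ \prod_{i=1}^jC^{n_i+1}n_i!^{1/2}.$$
There are $2^{n-1}$ terms. Also $j^j\le e^jj!$ and $j!\prod n_i!\le j!(n-j+1)!\le n!$. The right side is therefore at most $C^{n+1}n!^{1/2}$. Induction on the depth proves (G1).

### F.2 Plane waves for one hidden layer

Let $\Theta=\iota(\bar\Omega)$, and choose $r$ so that $\Theta$ lies in the ball of radius $r-1$. On $\Theta$, consider
$$K_0(x,y)=\mathbb E[\tanh(w\cdot x+b)\tanh(w\cdot y+b)],$$
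with $(w,b)$ standard Gaussian. We prove (G2) for $K_0$.

Given $\xi$ and a constant $R_0\ge1$, put $\omega=(1+|\xi|)^{2/3}$, $R=3r\sqrt\omega+R_0$, and
$$\Psi(t)=\frac1{\sqrt{2\pi}}\int_{-R}^Re^{-(t-a)^2/2}da,\qquad \phi(t)=e^{i\omega t}\Psi(t),\qquad h(b)=\phi(b+\tfrac{i\pi}2)-\phi(b-\tfrac{i\pi}2).$$
We have $\int\tanh'(t)e^{-i\eta t}dt=\pi\eta/\sinh(\pi\eta/2)$ and $\hat h(\eta)=-2\sinh(\pi\eta/2)\hat\phi(\eta)$. Hence $\tanh'*h=2\pi i\phi'$. Since $\int h=0$, integration gives
$$\phi=(2\pi i)^{-1}\tanh*h.\tag{20}$$
Minkowski's inequality gives
$$\Big(\int|h(b)|^2e^{b^2/2}db\Big)^{1/2}\le Ce^{\pi\omega/2}\int_{-R}^Re^{a^2/2}da\le Ce^{\pi\omega/2+R^2}.\tag{21}$$

Average $\phi(w\cdot x)$ uniformly over $w=(\xi+\eta)/\omega$ with $|\eta|\le1/R_0$. The result is $e_\xi W_\xi$, where $W_\xi(x)$ is the average of $e^{i\eta\cdot x}\Psi(w\cdot x)$. On this ball of weights, $|w|\le\sqrt\omega$, so the Gaussian density is at least $ce^{-\omega/2}$. Its radius is $(R_0\omega)^{-1}$, and $R^2\le18r^2\omega+2R_0^2$. By (20), (21) and the Cauchy–Schwarz inequality, every finitely supported measure $\mu$ on $\Theta$ satisfies
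$$|\mu(e_\xi W_\xi)|\le C(R_0)\,e^{B|\xi|^{2/3}}\|\mu\|_{K_0},\tag{22}$$
where $B$ does not depend on $R_0$.

We now remove the factor $W_\xi$. For complex $|t|\le r\sqrt\omega$, the Gaussian tail bound gives
$$|1-\Psi(t)|\le2e^{r^2\omega/2}e^{-(R-r\sqrt\omega)^2/2}\le2e^{-R_0^2/2}.$$
So $W_\xi\to1$ as $R_0\to\infty$, uniformly in $\xi$ and on the complex ball of radius $r$. Apply Lemma A.1 with $s=3/2$, the constant $B$ of (22), and a fixed $k$ such that $2C_1\ell\le1$. For a large fixed $R_0$, we obtain on $\Theta$ a representation
$$1-W_\xi=\int e_\zeta\,\nu_\xi(\zeta)\,d\zeta,\qquad \int|\nu_\xi(\zeta)|e^{B|\zeta|^{2/3}}d\zeta\le\tfrac12.$$
The number $m=\sup_\xi e^{-B|\xi|^{2/3}}|\mu(e_\xi)|$ is finite. Write $e_\xi=e_\xi W_\xi+e_\xi(1-W_\xi)$. Then (22) and the subadditivity of $|\xi|^{2/3}$ give $m\le C\|\mu\|_{K_0}+m/2$. By the membership criterion in Appendix A, $K_0$ satisfies (G2).

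### F.3 Arbitrary depth

Let $z$ have covariance $G^l$. By Gaussian integration by parts, the orthogonal projection of $\tanh z(x)$ onto the linear span of the process is $w_l(x)z(x)$, where $w_l(x)=\mathbb E\tanh'z(x)>0$. Hence, in the order of positive semidefinite kernels,
$$G^{l+1}(x,y)\succeq w_l(x)G^l(x,y)w_l(y).$$
The mean of a bounded function of a centered Gaussian variable is analytic in its positive variance. By induction, $G^l(x,x)$ and $w_l(x)$ are real analytic. Since $K^{l+1}\succeq G^{l+1}$ and $G^2\succeq K_0$, there is a positive analytic function $\varrho$ with
$$K^{l+1}(x,y)\succeq\varrho(x)K_0(x,y)\varrho(y).$$

For both inputs, $\iota$ has an analytic left inverse $\vartheta$ defined near $\Theta$. Put $F=(e_\xi\circ\vartheta)/\varrho$ and $k=k_0+\lceil|\xi|^{2/3}\rceil$, with $k_0$ a large constant. Then $F$ is holomorphic on the complex $2C_1\ell$-neighborhood of $\Theta$, and is bounded there by $Ce^{C|\xi|\ell}\le e^{Ck}$. By Lemma A.1 and Appendix F.2, its norm in the RKHS of $K_0$ on $\Theta$ is at most $e^{Ck}$. The kernel inequality above shows that $e_\xi=(\varrho F)\circ\iota$ satisfies $\|e_\xi\|_{\mathcal H}\le e^{Ck}$. This is (G2) with $s=3/2$. $\square$
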